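\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{babel}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\miss}{\mathord{?}}

\begin{document}

\title{Short Proofs of Privacy and Utility for Two Rating Collection Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng proved privacy and utility guarantees for two ways of collecting
ratings with missing values, the modified Laplace mechanism and the
randomized response mechanism. We give short proofs of all of these
guarantees. In the utility bounds, the terms caused by the mechanisms also
become smaller, by factors of at least $\sqrt{2}$ and $2\sqrt{2}$
respectively.
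\end{abstract}

\section{Introduction}\label{sec:intro}

A recommender system learns from ratings, and a list of ratings discloses two
things about its owner. A viewer who gives a film five stars reveals an
opinion, and also reveals having seen the film. To protect both, the viewer's
device must disguise the blanks in the list as well as the numbers.

Zheng \cite{zheng} proposed two mechanisms that do this and proved three
theorems about them. Two say that the mechanisms are differentially private
(Section~\ref{sec:mechanisms}). The third bounds the distance between the
collected ratings and the true ones (Section~\ref{sec:utility}). Much of the
length of the original proofs comes from carrying the blanks separately
through the whole argument.

The aim of this article is to shorten the proofs by filling in the blanks
first. For privacy, we represent a blank by a point of the plane, next to a
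segment that represents the ratings. The coin and the Laplace noise then merge
into a single density, and the triangle inequality finishes the proof. For
utility, we fill each blank with the true rating. All the error caused by the
mechanism then lies in a single matrix, and Markov's inequality finishes the
proof. The proofs are in Section~\ref{sec:proof} and rely on no cited result.

\subsection*{Related work}

The mechanisms, the model and the three theorems, apart from the improved
constants, are from \cite{zheng}, and we keep the theorem numbers. We know of
no other proof of Theorem~\ref{thm:laplace} or Theorem~\ref{thm:utility}.
There, Theorem~\ref{thm:laplace} is checked for one item in nine cases,
according to the two inputs and the output set. Here one inequality covers all
inputs and output sets, for all items at once.

For Theorem~\ref{thm:utility}, in the notation of Section~\ref{sec:utility},
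Zheng writes the error as
\[
\Proj_{\Omega_Z\cap\Omega_X}(\Theta-X)+\Proj_{\Omega_Z\cap\Omega_X}(X-Z)
+\Proj_{\Omega_Z\setminus\Omega_X}(\Theta-Z),
\]
conditions on the supports, and combines two tail estimates for each
mechanism. We keep the second moment method and the elementary estimates for a
single entry. We do without the splitting of the support, the conditional
expectations and the union bounds, and one tail estimate replaces the four.

Several other ingredients are known. Bounding a ratio of Laplace densities by
the triangle inequality is the argument of Dwork, McSherry, Nissim and Smith
\cite{dwork}; see \cite{mcsherry,metrics} for general scores and metrics.
Writing a present value as $(1,v)$ and an absent one as $(0,0)$ is customary in
private key--value collection \cite{privkv,pckv}. For their discrete
mechanisms, Gu et al.\ \cite{pckv} also show that hiding presence and value
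together costs less than the sum of the two privacy budgets. What we add is the
observation that, in these coordinates, Zheng's mechanism is a function of
$\ell_1$ Laplace-type noise around a set of diameter $2$. Randomized response
goes back to Warner \cite{warner}, and the form used here appears in
\cite{kairouz}. Our proof of Theorem~\ref{thm:random} is the standard one,
included for completeness.

\section{Mechanisms}\label{sec:mechanisms}

We recall the privacy requirement and then the two mechanisms. Their input is
the vector $x=(x_1,\ldots,x_n)$ of one user's ratings of $n$ items, some of
which may be missing. Both mechanisms use fresh independent randomness for each
item. This is implicit in \cite{zheng}, and our notation makes it explicit.

\subsection{Differentially private mechanism}

We use the local form of differential privacy \cite{dwork,kairouz}, in which
every two inputs are compared.

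\begin{defn}
A random map $\M$ is \emph{$\epsilon$-differentially private} if
\[
\Pr(\M(x)\in S)\le e^{\epsilon}\Pr(\M(y)\in S)
\]
for all inputs $x,y$ and all measurable sets $S$ of outputs.
\end{defn}

In particular, $x$ and $y$ may differ in every rating and in the choice of
items rated.

\subsection{Modified Laplace mechanism}

Here a rating is a number in $[-1,1]$, and the symbol $\miss$ marks a missing
one.

\begin{defn}\label{def:laplace}
Let $\epsilon>0$. For $k=1,\ldots,n$, let $\xi_k$ have the Laplace density
$\frac{\epsilon}{4}e^{-\epsilon|t|/2}$, and let $\zeta_k\in\{0,1\}$ satisfy
$\Pr(\zeta_k=0)=1/(e^{\epsilon/2}+1)$, all these variables being independent.
The \emph{modified Laplace mechanism} outputs
\[
\M(x)_k=\begin{cases}
x_k+\xi_k & \text{if } x_k\ne\miss \text{ and } \zeta_k=1,\\
\xi_k & \text{if } x_k=\miss \text{ and } \zeta_k=0,\\
\miss & \text{otherwise.}
\end{cases}
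\]
\end{defn}

Thus $\zeta_k=0$ turns a rating into a blank and a blank into a rating. The
noise $\xi_k$ has mean $0$ and variance $8/\epsilon^2$.

\begin{thm}\label{thm:laplace}
On vectors of $n$ items, the modified Laplace mechanism satisfies
$n\epsilon$-differential privacy.
\end{thm}

\subsection{Randomized response mechanism}

Here a rating is one of $1,\ldots,d$, and $0$ marks a missing one.

\begin{defn}
Let $\epsilon\ge0$. Independently for each $k$, the \emph{randomized response
mechanism} outputs $x_k$ with probability $e^{\epsilon}/(e^{\epsilon}+d)$, and
each of the other $d$ elements of $\{0,1,\ldots,d\}$ with probability
$1/(e^{\epsilon}+d)$.
\end{defn}

Thus every entry, blank or not, is changed with probability
$d/(e^{\epsilon}+d)$.

\begin{thm}\label{thm:random}
On vectors of $n$ items, the randomized response mechanism satisfies
$n\epsilon$-differential privacy.
\end{thm}

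\section{Utility}\label{sec:utility}

How far are the collected ratings from the truth? The model of \cite{zheng} has
three $m\times n$ matrices, with a row for each user and a column for each
item. The matrix $\Theta$ holds the true ratings and has no blanks. The matrix
$X$ holds the noisy and incomplete ratings that the users enter. The matrix $Z$
is the result of applying one of the mechanisms to each row of $X$. We regard
$\Theta$ and $X$ as fixed; if they are random, condition on them.

Let $\Omega_X$ and $\Omega_Z$ be the sets of non-missing positions of $X$ and
$Z$, and let $s=|\Omega_X|$. The operator $\Proj_\Omega$ keeps the entries in
$\Omega$ and puts $0$ elsewhere, and $\|\cdot\|_F$ is the Frobenius norm. The
hypothesis on the users' own noise is
\begin{equation}\label{eq:hyp}
\|\Proj_{\Omega_X}(\Theta-X)\|_F\le\rho_0\sqrt{s},
\end{equation}
and the quantity to be bounded is
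\[
\rho:=\|\Proj_{\Omega_Z}(\Theta-Z)\|_F .
\]
True ratings lie on the rating scale, which is $[-1,1]$ for the first mechanism
and $[1,d]$ for the second. The proof in \cite{zheng} uses this tacitly at the
positions outside $\Omega_X$, and we use it only there. It cannot be dropped,
because (\ref{eq:hyp}) says nothing about those positions.

\begin{thm}\label{thm:utility}
Let $\gamma\in(0,1)$, and put
\[
V=\begin{cases}
\dfrac{8s}{\epsilon^2}+\dfrac{mn}{e^{\epsilon/2}+1}
\Bigl(1+\dfrac{8}{\epsilon^2}\Bigr) & \text{for the modified Laplace mechanism,}\\[3mm]
(d-1)^2\,\dfrac{mnd}{e^{\epsilon}+d} & \text{for the randomized response mechanism.}
\end{cases}
\]
With probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
\rho\le\rho_0\sqrt{s}+\sqrt{V/\gamma}.
\end{equation}
In particular, with that probability the two mechanisms satisfy, respectively,
\begin{align}
\rho&\le\rho_0\sqrt{s}+\frac{4}{\epsilon}\sqrt{\frac{s}{\gamma}}
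+\sqrt{\frac{2mn}{(e^{\epsilon/2}+1)\gamma}\Bigl(1+\frac{8}{\epsilon^2}\Bigr)},
\label{eq:oldlaplace}\\
\rho&\le\rho_0\sqrt{s}+2(d-1)\sqrt{\frac{2mnd}{(e^{\epsilon}+d)\gamma}}.
\label{eq:oldrandom}
\end{align}
\end{thm}

Inequalities (\ref{eq:oldlaplace}) and (\ref{eq:oldrandom}) are exactly those of
\cite[Theorem~3]{zheng}. They are meant to be inserted into a stability
estimate for low-rank matrix completion, which is a separate step. The estimate
quoted in \cite{zheng} assumes a restricted isometry property for
$\Proj_{\Omega_Z}$. Cand\`es and Plan \cite{candes} point out that this
property fails as soon as one entry is missing, and they give an estimate that
does not need it. Theorem~\ref{thm:utility} itself assumes neither this
property nor low rank.

\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}

\begin{proof}
Encode a rating $v$ as $(1,v)$ and a blank as $(0,0)$, and let $u(x)$ be the
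list of the $n$ codes of $x$. Every code is within $\ell_1$ distance $1$ of
$(1,0)$, so $\|u(x)-u(y)\|_1\le2n$ for all $x,y$.

In the $k$-th code, flip the first coordinate if $\zeta_k=0$, and add $\xi_k$
to the second. By Definition~\ref{def:laplace}, reading each resulting pair
$(1,t)$ as $t$ and each pair $(0,t)$ as $\miss$ gives $\M(x)$. A flip is
$e^{-\epsilon/2}$ times as likely as no flip, so the list of resulting pairs
has density
\[
f_x(w)=c\,\exp\Bigl(-\frac{\epsilon}{2}\|w-u(x)\|_1\Bigr),
\qquad w\in(\{0,1\}\times\mathbb{R})^n,
\]
with respect to counting measure on the bits and Lebesgue measure on the reals.
The constant $c=(\frac{\epsilon}{4}\Pr(\zeta_1=1))^n$ does not depend on $x$.
The triangle inequality therefore gives $f_x\le e^{n\epsilon}f_y$. Integrate
this over the lists $w$ whose reading lies in $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
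If $z$ agrees with $x$ in exactly $a$ places, then
$\Pr(\M(x)=z)=e^{a\epsilon}/(e^{\epsilon}+d)^n$. Since $0\le a\le n$ for every
input, $\Pr(\M(x)=z)\le e^{n\epsilon}\Pr(\M(y)=z)$. Sum this over $z\in S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}

\begin{proof}
Let $Y$ be the matrix $X$ with its blanks filled in from $\Theta$, and let
$D=\Proj_{\Omega_Z}(Y-Z)$. By the triangle inequality and (\ref{eq:hyp}),
\[
\rho\le\|\Theta-Y\|_F+\|D\|_F\le\rho_0\sqrt{s}+\|D\|_F .
\]
So (\ref{eq:main}) follows from Markov's inequality for $\|D\|_F^2$ once we
check that $\sum_{i,j}\E D_{ij}^2\le V$.

Under randomized response, $D_{ij}=0$ unless the mechanism changes the entry,
which has probability $d/(e^{\epsilon}+d)$. Also $|D_{ij}|\le d-1$, since
$Y_{ij}$ and any non-missing $Z_{ij}$ lie in $[1,d]$. Summing over the $mn$
entries gives at most $V$.

Under the modified Laplace mechanism, each of the $s$ rated entries has
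$\E D_{ij}^2\le\E\xi_{ij}^2=8/\epsilon^2$. Each of the at most $mn$ blanks has
$D_{ij}=(1-\zeta_{ij})(\Theta_{ij}-\xi_{ij})$, and hence
$\E D_{ij}^2=(\Theta_{ij}^2+8/\epsilon^2)/(e^{\epsilon/2}+1)$ with
$\Theta_{ij}^2\le1$. Again the sum is at most $V$.

Finally, enlarge $V$ to $2V$ in (\ref{eq:main}) and use
$\sqrt{a+b}\le\sqrt{a}+\sqrt{b}$ to get (\ref{eq:oldlaplace}). Enlarge $V$ to
$8V$ to get (\ref{eq:oldrandom}).
\end{proof}

\end{document}
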